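# Sharp Recovery Times for Self-Healing Distributed Optimization with Packet Loss and Silent Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that stops hearing a neighbor cannot tell whether packets are being lost or the neighbor has left, and the two cases call for different minimizers. We determine what this ambiguity costs for smooth, strongly convex problems on digraphs that remain strongly connected. Under independent Bernoulli loss, no continuous time-invariant algorithm with a bounded finite-dimensional state can both converge almost surely and, from every state, recover from unannounced departures. For independent renewal links, one series characterizes the recovery times compatible with almost sure convergence.

Suppose that agents leave at time $t$ and had $\lambda$ links into the survivors. Under independent Bernoulli loss with probability $p$, the optimal recovery time is $\log t/(\lambda\log(1/p))$ to leading order. The best time that can be guaranteed for all independent stationary links has order $t^{1/\lambda}$. If $\lambda\ge2$ and these links have a common renewal law, nearly the optimal time for that law is attained without knowing it. If $\lambda=1$, this is impossible. The matching algorithms are first-order and almost surely converge linearly from every initial state.

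## I. Introduction

In distributed optimization, each agent $i$ of a network knows a local cost $f_i$ and keeps an estimate $x_i$. When the set of participating agents is $W$, every estimate should converge to

$$x_W=\arg\min_\theta\sum_{i\in W}f_i(\theta).$$

In sensor networks and robot swarms, packets are dropped and agents fail without notice. Methods that tolerate packet loss typically keep information from the last packet of each neighbor [1]–[3]. A separate literature studies networks whose membership changes [4], [5].

Donato Ridgley, Freeman, and Lynch [1] ask for both properties. Their algorithm, SH-SVL, is *self-healing*: it needs no particular initialization, so it can restart from whatever state a fault leaves behind. They certify its mean-square convergence under packet loss with linear matrix inequalities (LMIs). For neighbors that disappear, they suggest a forgetting factor, which drops a link after a fixed number of silent steps.

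These two mechanisms conflict. Without forgetting, a departed agent is never removed. With forgetting, random loss removes working links infinitely often. A departure may also be visible to several agents at once, so a timeout on each link need not be the best response.

In this paper we show that the conflict is unavoidable and find its price. Under independent Bernoulli loss, a continuous time-invariant algorithm that is exact and self-healing must have an unbounded state. Transmitting a second variable, which restores internal stability in the lossless setting [1], does not help. The time to recover must also grow with the age of the system. For independent renewal links we give a necessary and sufficient condition on this growth, over all algorithms. We then determine what can be achieved when the loss statistics are unknown.

The closest earlier work concerns detection rather than optimization. Growing timeouts appear in [6], detection time is traded against false alarms on one link in [7], and failure detectors for randomly lossy links are studied in [8]. Practical detectors learn from past gaps [9] or shorten a timeout when several agents share a suspicion [10]. For memoryless loss, a logarithmic delay is what change-point theory [11], [12] and the series test for long runs [13] lead one to expect. To our knowledge, the criterion for renewal cuts, the $t^{1/\lambda}$ law, the dichotomy between one link and two, and their realization by self-healing optimizers are new.

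## II. Preliminaries and Main Results

### A. Notation and terminology

The agents have distinct labels in $\{1,\dots,n\}$ and form a digraph $\mathcal G=(V,E)$, where $(i,j)\in E$ means that $i$ can receive from $j$. In each round $k\ge1$, every agent sends packets, receives those that are not lost, and updates its estimate $x_i^k\in\mathbb R^d$. Agents interact only through received packets.

We set $\xi_e^k=1$ if link $e$ delivers in round $k$ and $\xi_e^k=0$ otherwise. For $s\ge0$ and $F\subseteq E$, define

$$g_e(s)=\mathbb P(\xi_e^0=1,\ \xi_e^1=\dots=\xi_e^s=0),\qquad \pi_F(s)=\prod_{e\in F}g_e(s).$$

Loss is *edgewise* if all packets are lost independently with probability $p\in(0,1)$. It is *synchronous* if all links deliver in the same rounds. A link is a *renewal link* if the gaps between its deliveries are i.i.d. with finite mean, and we always take the stationary version.

A *survivor set* is a nonempty proper subset $U\subset V$ that induces a strongly connected subgraph. Its *cut* $\partial U$ consists of the links from $V\setminus U$ into $U$, and $\lambda=|\partial U|$. In a *departure at age $t$*, the agents outside $U$ send nothing after round $t$. The recovery time in that run is

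$$\tau_t(\varepsilon)=\inf\{s\ge0:\ \|x_i^k-x_U\|\le\varepsilon\text{ for all }i\in U,\ k\ge t+s\}.$$

A *profile* is a nondecreasing map $T$ from the positive integers to themselves. An algorithm *recovers within $T$* if, for all costs and all $\varepsilon,\eta>0$, there is an integer $c\ge1$ such that

$$\mathbb P\big(\tau_t(\varepsilon)>T(ct)+c\big)\le\eta\qquad\text{for all }t\ge1. \tag{1}$$

The constant may depend on the costs, the network, the loss law, and the initial state, but not on $t$. Thus a logarithmic profile specifies the time up to an additive constant, and a power specifies it up to a constant factor.

An algorithm is *exact* if, for all costs, $x_i^k\to x_V$ almost surely (a.s.) when nobody departs. A profile is *attainable* for $U$ if some exact algorithm recovers within it. Random variables indexed by $t$ are *tight* if they are bounded in probability, uniformly in $t$.

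### B. Assumptions

- **(A1)** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
- **(A2)** $\mathcal G$ is strongly connected.
- **(A3)** The process $(\xi^k)_{k\in\mathbb Z}$ is stationary and independent of the agents' random choices. Each link a.s. delivers at some time.
- **(A4)** The loss processes of different links are independent.

We assume (A1)–(A3) throughout and state when (A4) is used. No mixing or moment condition is imposed. A *sweep* is an interval of rounds in which every link between the present agents delivers at least once.

**Lemma 1.** (a) Each $g_e$ is nonincreasing and sums to one. For every nonempty $F\subseteq E$,

$$\sum_{t\ge1}\pi_F\big(\lceil t^{1/|F|}\rceil\big)\le|F|. \tag{2}$$

(b) The time needed for $m$ consecutive sweeps after a deterministic round is a.s. finite, and its law does not depend on that round. A.s., the number of disjoint sweeps by round $k$ grows linearly in $k$.

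*Proof.* By Poincaré recurrence, each link delivers infinitely often in both time directions. Hence $g_e$ is the law of the time since the last delivery, as in Kac's lemma [14]. It is nonincreasing by definition, so $g_e(s)\le1/s$. At most $|F|s^{|F|-1}$ values of $t$ satisfy $\lceil t^{1/|F|}\rceil=s$. Bounding all factors of $\pi_F(s)$ but one by $1/s$ gives (2).

For (b), the length $D(k)$ of the shortest sweep that starts after round $k$ is finite and stationary in $k$. By the ergodic theorem, the set $\{k:D(k)\le h\}$ a.s. has a density, and this density tends to one as $h\to\infty$. A positive density yields linearly many disjoint sweeps. ∎

### C. Results

**Internal instability.** Under edgewise loss, a continuous time-invariant algorithm with finite-dimensional state that recovers from every state can be exact only if its state tends to infinity (Theorem 1).

**Optimal recovery.** The attainable profiles are as follows (Theorems 2, 3, and 5 and Section IV-C).

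| Loss model | $T$ is attainable if and only if |
|---|---|
| Synchronous, at least two survivors | no condition; $T$ may be constant |
| Edgewise | $\sum_t p^{\lambda T(t)}<\infty$ |
| Independent renewal links | $\sum_t\pi_{\partial U}(T(t)+c)<\infty$ for some $c$ |
| Every independent stationary law | $\liminf T(t)/t^{1/\lambda}>0$ |
| Every stationary law | $\liminf T(t)/t>0$ |

**Mean-square rates.** Under edgewise loss, linear convergence in mean square is compatible with $T$ if and only if $\liminf T(t)/t>0$ (Theorem 4).

**Unknown statistics.** Suppose that the links are independent and that those in the cut have a common renewal law. If $\lambda\ge2$, then for each $\delta\in(0,1)$ one algorithm, which does not know the law, recovers within $(1+\delta)T(t^{1+\delta})$ for every attainable $T$ (Theorem 6). No such algorithm exists if $\lambda=1$ (Theorem 7).

## III. Limits on Self-Healing

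The lower bounds allow randomization, unlimited packet sizes, and knowledge of the graph. Fix a survivor set $U$, an agent $i\in U$, and costs with $x_U\ne x_V$. Let $\varepsilon_0=\|x_U-x_V\|/2$. We construct all runs from the same losses and random choices.

**Lemma 2.** If every link of $\partial U$ loses its packets in rounds $t+1,\dots,t+s$, then through round $t+s$ the survivors have the same states with and without a departure at age $t$.

*Proof.* The runs agree through round $t$. In the next $s$ rounds of either run, the survivors hear only one another. The claim follows by induction on the round. ∎

### A. Internal instability

Call an algorithm *continuous and time-invariant* if the joint state $z^k$ lies in a closed subset of a Euclidean space, the estimates are continuous functions of it, and

$$z^k=\Phi(z^{k-1},\xi^k,\zeta^k).$$

Here the random choices $\zeta^k$ are i.i.d. and $\Phi$ is continuous in its first argument. Integer counters and flags may be part of the state.

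**Theorem 1.** Consider a continuous time-invariant algorithm under edgewise loss. Suppose that, from every state, $x_i^k\to x_U$ in probability if the agents outside $U$ depart at once. Then, without departures, $\|z^k\|\to\infty$ a.s. on the event $\{x_i^k\to x_V\}$.

*Proof.* Let $O$ be the open ball of radius $\varepsilon_0$ around $x_U$. For each state $z$, there is a round $k(z)$ at which $x_i\in O$ with positive probability after an immediate departure. The cut is silent for $k(z)$ rounds with positive probability, independently of that run. By Lemma 2, the event $x_i^{k(z)}\in O$ also has positive probability without a departure.

For a fixed round, this probability is lower semicontinuous in the initial state, by Fatou's lemma. By compactness, for each $R$ there is a $\gamma>0$ such that $x_i$ visits $O$ with probability at least $\gamma$ from every state of norm at most $R$.

Let $H_N$ be the event of a visit at some round $k\ge N$. Its conditional probability given the first $k\ge N$ rounds is at least $\gamma$ whenever $\|z^k\|\le R$. By Lévy's zero-one law, this conditional probability converges to the indicator of $H_N$. So if $\|z^k\|\le R$ infinitely often, then a.s. every $H_N$ occurs and $x_i^k\not\to x_V$. Now let $R$ range over the integers. ∎

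**Remark 1.** The unstable mode of SH-SVL is a common shift that does not affect the estimates. The theorem applies to the state modulo this shift, which is the state whose convergence the LMIs in [1] certify. An algorithm with such a certificate under edgewise loss therefore cannot recover from silent departures from every state.

### B. A necessary condition

The next result holds for all algorithms, including time-varying ones that have unlimited memory and know the loss law.

**Theorem 2.** Assume (A4), and let the links of $\partial U$ be renewal links. If $T$ is attainable for $U$, then

$$\sum_{t\ge1}\pi_{\partial U}\big(T(t)+c\big)<\infty\quad\text{for some integer }c\ge0. \tag{3}$$

*Proof.* Write $\pi=\pi_{\partial U}$ and $\pi_0=\pi(0)>0$. Take $c$ from (1) with $\varepsilon=\varepsilon_0$ and $\eta=\pi_0/2$. Set $S_t=T(ct)+c$ and $q_t=\pi(S_t)$.

Let $C_t$ be the event that every cut link delivers in round $t$ and $\tau_t(\varepsilon_0)\le S_t$. Then $\mathbb P(C_t)\ge\pi_0/2$. Let $H_t$ be the event that $C_t$ occurs and the cut loses all its packets in the next $S_t$ rounds. The event $C_t$ does not involve the losses on the cut after round $t$. The renewal property therefore gives

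$$\mathbb P(H_t)=\mathbb P(C_t)\,q_t/\pi_0\in[q_t/2,\ q_t].$$

On $H_t$, Lemma 2 shows that $\|x_i^{t+S_t}-x_V\|\ge\varepsilon_0$ in the run without departures. By exactness, a.s. only finitely many $H_t$ occur.

Suppose that $\sum q_t=\infty$. We use the second-moment argument of [15]. If $s<t\le s+S_s$, then $H_s$ and $H_t$ are disjoint, because $H_t$ requires deliveries in round $t$. If $t>s+S_s$, the renewal property gives $\mathbb P(H_s\cap H_t)\le q_sq_t/\pi_0$.

Let $Z$ count the events $H_t$ that occur with $N\le t\le N'$, and let $Q=\sum_{t=N}^{N'}q_t$. Then

$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{Q^2/4}{Q+Q^2/\pi_0}\longrightarrow\frac{\pi_0}{4}\quad\text{as }N'\to\infty.$$

This holds for every $N$, so infinitely many $H_t$ occur with positive probability, a contradiction. Hence $\sum_t\pi(T(ct)+c)<\infty$. Since $\pi(T(t)+c)$ is nonincreasing in $t$, (3) follows. ∎

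## IV. Synthesis of Algorithms with Optimal Recovery

### A. Pooled timeouts

A departure silences all links of the cut at nearly the same time, whereas independent links rarely *begin* long outages together. Algorithm 1 tests for this coincidence. Its parameters are a list size $r\ge1$ and a profile $T_F$ for each nonempty set $F$ of ordered pairs of labels.

Each agent keeps a clock, a table of incoming links with silence counters and trust flags, and a list of at most $r$ reports. A *report* on link $e$ gives the round $b_e$ in which the receiver of $e$ wrote it and the round $a_e$ of the last delivery at that time. Both are stored as counts of elapsed rounds, so each agent reads them on its own clock.

> **Algorithm 1: Pooled timeouts.** In each round, every agent does the following.
>
> 1. Broadcast the list. Advance the clock and all counters, including those just received.
> 2. For each link that delivers, add it to the table if it is new, zero its counter, and trust it.
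> 3. Write a report on every table entry. Pool these with the stored and received reports, keeping the newest report on each link.
> 4. For each nonempty set $F$ of at most $r$ links in the pool, compute the onset $u=\max_Fa_e$, the spread $\sigma=u-\min_Fa_e$, and $\omega=(1+\sigma)^{|F|+1}\max\{u,1\}$. The set *passes* if
> $$\min_Fb_e-u\ \ge\ \sigma+T_F(\omega). \tag{4}$$
> Distrust every table entry that belongs to a passing set.
> 5. Store the pool as the new list. If it has more than $r$ reports, store $r$ of them chosen uniformly at random.

The initial state is arbitrary, with nonnegative integer clocks and counters. It may contain false reports and entries for links that do not exist. In the proofs we use true round numbers. Each clock exceeds the true round by a constant between $0$ and some bound $o$.

For $u\ge1$, let $A_u$ be the event that there are a set $F\subseteq E$ and rounds $a_e\ge1$, $e\in F$, with onset $u$ and spread $\sigma$, such that each $e\in F$ delivers in round $a_e$ and then loses $T_F((1+\sigma)^{|F|+1}u)$ consecutive packets. We need

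$$\sum_u\mathbb P(A_u)<\infty. \tag{5}$$

**Lemma 3.** Condition (5) holds in each of the following cases:

1. (A4) holds and $\sum_t\pi_F(T_F(t))<\infty$ for every nonempty $F\subseteq E$.
2. $T_F(t)=t$ for every $F$.

*Proof.* For given $F$, $u$, and $\sigma$, there are at most $|F|(1+\sigma)^{|F|-1}$ choices of $(a_e)$. By monotonicity, $\sum_u\pi_F(T_F(mu))\le m^{-1}\sum_t\pi_F(T_F(t))$ for every integer $m\ge1$. In the first case, the sum in (5) is thus at most

$$\sum_F|F|\sum_{\sigma\ge0}(1+\sigma)^{-2}\sum_t\pi_F(T_F(t))<\infty.$$

In the second case, $A_u$ requires some link to deliver in round $u$ and then lose $u$ packets. Hence $\mathbb P(A_u)\le\sum_eg_e(u)$, which is summable. ∎

Call the links inside $U$ *live*, and all other table entries of the survivors *dead*. We include the run without departures as the case $U=V$, $t=0$. Let $K_t$ be the first round by which every live link has delivered after round $t$ and from which all live links remain trusted.

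**Lemma 4.** Assume (5).

- (a) A.s., for every initial state, the survivors eventually trust exactly the live links.
- (b) The variables $K_t-t$ are tight.
- (c) Let $\lambda\le r$ and fix the initial state. For every $\eta>0$ there is a $c$ such that, for all $t\ge1$, with probability at least $1-\eta$ all dead entries are distrusted from round $t+T_{\partial U}(ct)+c$ on.

*Proof.* Suppose that a live link has delivered after round $t+h$, where $h\ge0$, and is then distrusted through a set $F$. The onset satisfies $u>t+h$. By (4), all reports in $F$ are dated after $u$, so survivors wrote them during the run. Any reported $a_e>t$ is a true delivery on a live link.

If every $a_e>t$, then $A_u$ occurs, because a fast clock only raises the threshold. Otherwise $\sigma\ge u-t$, and by (4) some live link delivers in round $u$ and then loses $u-t$ packets. The probability that either event occurs for some $u>t+h$ is at most

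$$\sum_{u>h}\mathbb P(A_u)+\sum_{e}\sum_{s>h}g_e(s).$$

This bound is independent of $t$ and tends to zero as $h\to\infty$. The events themselves do not depend on the initial state. Outside them, $K_t$ is at most the end of the first sweep after $t+h$. This proves (b).

Every dead entry eventually passes (4) as a singleton, and it is never trusted again. Together with the preceding argument, this proves (a).

By (a), it suffices to prove (c) for large $t$. Entries for nonexistent links are then already distrusted. Choose $h$ so that, with probability at least $1-\eta/2$, every cut link delivers in $(t-h,t]$. On that event, $\partial U$ passes (4) with any reports written in or after round

$$k_0=t+h+T_{\partial U}\big(h^{\lambda+1}(t+o)\big).$$

It remains to gather these reports. Call a window of $h'$ rounds after $k_0$ *good* if it contains $n$ disjoint sweeps. Suppose that, throughout a good window, every survivor retains all cut reports in its pool. By the end of the window, every survivor then has sufficiently recent reports on the whole cut.

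Since $\lambda\le r$ and a pool has at most $n^2$ reports, each agent retains the cut reports in each round with probability at least $2^{-n^2}$. Given the losses and all earlier choices, a good window thus succeeds with probability at least $2^{-n^3h'}$.

Choose $h'$ so that the first window is good with probability at least $1-\eta/4$. On that event, infinitely many good windows follow, by recurrence. Their positions relative to $k_0$ have a law that does not depend on $k_0$. So with probability at least $1-\eta/2$, one of them succeeds within a time independent of $t$. ∎

### B. Optimizers

We give two optimizers to run alongside Algorithm 1. The first works on any strongly connected digraph and needs no weights. It uses the delay-tolerant averaging of [16].

> **Algorithm 2: General digraphs.** Let $\alpha=2/(L+\mu)$. For each label $j$, agent $i$ stores a record containing an age, a vector $z_j$, and the set of senders that $j$ trusts. In each round it does the following.
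>
> 1. Broadcast the record of a uniformly random label. Keep the youngest available record of each other label, and advance the ages.
> 2. Let $U_i$ be the smallest set that contains $i$ and all senders trusted by its members, according to the records.
> 3. Set $x_i=|U_i|^{-1}\sum_{j\in U_i}z_j$.
> 4. Write its own record with age zero and $z_i=x_i-\alpha\nabla f_i(x_i)$.

The second optimizer stores only a constant number of vectors per neighbor. It requires every link to have a reverse link, although the two need not fail together. It runs a member of the self-healing family of [1] through a synchronizer [17].

> **Algorithm 3: Bidirectional graphs.** Let $\alpha=1/(4L)$, and let $\Delta$ bound the degrees. Agent $i$ stores $w_i,y_i,y_i^-$, an integer level $m_i$, and the last packet from each neighbor. It broadcasts $(m_i,y_i,y_i^-)$ in each round.
>
> If the stored levels satisfy $m_j\ge m_i$ for all trusted $j$, it takes $\hat y_j=y_j$ when $m_j=m_i$ and $\hat y_j=y_j^-$ otherwise. It then performs one update:
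> $$v_i=\frac1{2\Delta}\sum_{j\text{ trusted}}(y_i-\hat y_j),\qquad x_i=w_i-v_i,$$
> $$w_i\leftarrow w_i-\alpha\nabla f_i(x_i)-v_i/2,\quad y_i^-\leftarrow y_i,\quad y_i\leftarrow y_i+x_i,\quad m_i\leftarrow m_i+1.$$

**Theorem 3.** Assume either case of Lemma 3. Run Algorithm 1 with Algorithm 2 or, on a bidirectional graph, with Algorithm 3. Then a.s., for every initial state, the estimates converge R-linearly to $x_V$, or to $x_U$ after a departure. From each fixed initial state, the algorithm recovers within $T_{\partial U}$ for every survivor set with $\lambda\le r$.

*Proof for Algorithm 2.* Each map $x\mapsto x-\alpha\nabla f_j(x)$ contracts by $\varrho=(L-\mu)/(L+\mu)$. Choose $R$ at least as large as the norms of the initial vectors and as $\alpha\max_j\|\nabla f_j(0)\|/(1-\varrho)$. The ball of radius $R$ is invariant under these maps and under averaging. It therefore contains $x_U$ and all estimates, whatever the sets $U_i$ are.

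Call an interval a *flood* if, for all distinct $j,i\in U$, there is a path from $j$ to $i$ whose links deliver the record of label $j$ at increasing rounds of the interval. The time to complete a flood is stationary and a.s. finite, so Lemma 1(b) also holds for floods.

Once the trusted links are exactly the live ones, one flood makes $U_i=U$ permanently for all $i\in U$. The vectors $x_U-\alpha\nabla f_j(x_U)$, $j\in U$, have average $x_U$. After each further flood, every record in use is at least as recent as the start of that flood. By induction, after $m$ further floods all errors remain at most $2R\varrho^m$. Lemmas 1(b) and 4 give both claims. ∎

*Proof for Algorithm 3.* We first analyze the lossless iteration on $U$, by the energy argument used for EXTRA [18]. Its Laplacian satisfies $0\preceq\mathcal L\preceq I$. Stack the agents' variables, and let $\nabla\mathbf f$ be the stacked gradient. Choose $y^\star$ with $\mathcal Ly^\star=-2\alpha\nabla\mathbf f(\mathbf 1x_U)$, and set

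$$X=x-\mathbf 1x_U,\quad Y=y+x-y^\star,\quad G=\nabla\mathbf f(x)-\nabla\mathbf f(\mathbf 1x_U),\quad P=I-\mathcal L/2.$$

The updates give

$$P(X^+-X)=-\alpha G-\tfrac12\mathcal LY^+,\qquad\mathcal LY^+=\mathcal LY+\mathcal LX^+. \tag{6}$$

Let $\Psi=\langle X,PX\rangle+\frac12\langle Y,\mathcal LY\rangle$. Take the inner product of the first equation with $2X^+$. Using $P\succeq I/2$ and $\|G\|^2\le L\langle G,X\rangle$, we obtain

$$\Psi^+-\Psi\le-\tfrac12\|X^+-X\|^2-2\alpha\langle G,X^+\rangle\le-\tfrac14\|X^+-X\|^2-\alpha\mu\|X\|^2.$$

By (6), $\Psi$ is at most a constant times $\|X\|^2+\|X^+-X\|^2$. Hence $\Psi$ contracts by a fixed factor in each iteration.

Now let $K\ge K_t$ be the first round from which exactly the live links are trusted. Let $M$ be the largest level of a survivor at the end of that round. From round $K_t$ on, an agent advances from level $m$ only after all its surviving neighbors have reached $m$. So an agent at level $m\ge M$ has neighbors at level at most $m+1$, and its update uses their values at level $m$.

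The states at levels $M,M+1,\dots$ therefore follow the lossless iteration. Each sweep raises the minimum level, so Lemma 1(b) gives R-linear convergence.

For recovery, it suffices to consider large $t$, for which nonexistent links are already distrusted. Measure the vector state modulo a common shift of all $y$ variables, including the copies stored for actual neighbors. In the run without departures, this size and the spread of the levels are a.s. bounded over time, by the convergence just proved. Both are therefore tight at round $t$. Each update multiplies one plus the size by at most a constant.

At most $n(K_t-t)$ updates occur between rounds $t$ and $K_t$. Afterwards, the level difference across a live link cannot exceed the larger of one and its value at $K_t$. While a cut link remains trusted, its receiver cannot advance more than one level beyond the last level heard on that link.

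Hence the number of updates from round $t$ until all survivors reach level $M$ is tight, and so is the value of $\Psi$ at level $M$. A tight number of sweeps after $K$ then gives accuracy $\varepsilon$. Lemmas 1(b) and 4 yield (1). ∎

**Corollary 1.** For independent renewal links, $T$ is attainable for $U$ if and only if (3) holds. Given one such profile for each survivor set, a single algorithm attains them all.

*Proof.* Necessity is Theorem 2. For sufficiency, take $r=n^2$ and $T_{\partial U}=T+c$ for each survivor set. For all other $F$, take $T_F(t)=\lceil t^{1/|F|}\rceil$. Then apply (2) and Theorem 3. ∎

**Remark 2.** The convergence in Theorem 3 holds for all initial states at once. It therefore survives any finite schedule of arrivals, departures, cost changes, and memory corruptions after which the assumptions hold.

### C. Synchronous and edgewise loss

Under edgewise loss, $g_e(s)=(1-p)p^s$. By Corollary 1, a profile equal for large $t$ to

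$$\left\lceil\frac{\log t+\gamma\log\log t}{\lambda\log(1/p)}\right\rceil$$

is attainable if and only if $\gamma>1$. The same holds for independent two-state Markov links, where $p\in(0,1)$ is the probability that a loss follows a loss and losses do occur. For independent renewal links whose gap tails have order $s^{-\beta}$, $\beta>1$, the corresponding profile is $(t\log^\gamma t)^{1/(\beta\lambda)}$.

Synchronous loss behaves differently. Let each agent trust exactly the senders that it heard in the last round in which it heard anyone. If $|U|\ge2$, these sets are correct from the first delivery after the departure. The conclusions of Lemma 4, and hence those of Theorem 3, then hold with a constant profile. So although the rate computations in [1] suggest that synchronous loss is the harder case, it is the easier case for departures.

The certificates in [1] give linear convergence in mean square. This is exponentially more expensive than a.s. linear convergence.

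**Theorem 4.** Under edgewise loss, some algorithm recovers within $T$ and converges linearly in mean square without departures if and only if $\liminf T(t)/t>0$.

*Proof.* Take $S=T(ct)+c$ from (1) with $\varepsilon=\varepsilon_0$ and $\eta=1/2$. Without departures, Lemma 2 gives

$$\mathbb E\|x_i^{t+S}-x_V\|^2\ge\tfrac12\varepsilon_0^2\,p^{\lambda S}.$$

If the left side is at most $C\rho^{2(t+S)}$ with $0<\rho<1$, then $\lambda S\log(1/p)\ge2t\log(1/\rho)-O(1)$. This proves necessity.

Conversely, run Algorithms 1 and 2 with $r=n^2$ and $T_F(t)=t$. Outside an event of probability exponentially small in $k$, the following hold:

- no link delivers in a round $u>k/4$ and then loses $u$ packets;
- the interval $(k/4,k/2]$ is a sweep;
- the interval $(k/2,k]$ contains a number of disjoint floods proportional to $k$, since disjoint blocks of a suitable fixed length are floods independently with positive probability.

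For large $k$, the first two statements make the trusted sets correct from round $k/2$ on. The third then makes the error at round $k$ exponentially small. On the exceptional event, the error is at most $2R$. ∎

## V. Robustness to Unknown Loss Statistics

### A. A distribution-free recovery time

**Theorem 5.** A profile $T$ is attainable for $U$ under every law satisfying (A3) and (A4) if and only if $\liminf T(t)/t^{1/\lambda}>0$. Without (A4), the condition is $\liminf T(t)/t>0$. In each case, one algorithm serves for all laws and all survivor sets.

*Proof.* For sufficiency, apply Theorem 3 with $r=n^2$. Use $T_F(t)=\lceil t^{1/|F|}\rceil$ and (2) in the first case, and $T_F(t)=t$ in the second.

Suppose that $\liminf T(t)/t^{1/\lambda}=0$. Choose integers $t_m\ge2t_{m-1}$, $m\ge1$, such that

$$s_m:=T(t_m)+m\le2^{-m}t_m^{1/\lambda}.$$

Let each link be a renewal link whose gap equals $s_m+1$ with probability $t_m^{-1/\lambda}$, and equals $1$ with the remaining probability. The mean gap is at most $2$, so $g_e(s)\ge t_m^{-1/\lambda}/2$ for $s\le s_m$.

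For every $c$ and every $m\ge c$, the terms with $t_m/2<t\le t_m$ contribute at least $2^{-\lambda-1}$ to (3). The series diverges, and Theorem 2 shows that $T$ is not attainable.

Without (A4), let all cut links share one renewal process, independent of the other links. They act as a single link in the proof of Theorem 2, so the same construction applies with $\lambda=1$. ∎

### B. Learning the timeouts

Theorem 5 is governed by the worst law. To do better on other laws, we let each receiver rank the current outage among the earlier ones, in the manner of a conformal $p$-value [19].

Fix $\delta\in(0,1)$ and let $s_j=\lceil(1+\delta)^j\rceil$ for $j\ge0$. For each incoming link, the receiver keeps a score $P_e$ and nonnegative counts $N_j$, finitely many of them nonzero. A delivery resets $P_e$ to $\infty$. When the silence counter reaches $s_j$, the receiver increments $N_j$ and sets

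$$P_e\leftarrow\min\Big\{P_e,\ \frac{(1+j)^2N_j}{\max\{a_e,1\}}\Big\}.$$

Reports carry the score. In Algorithm 1 we take $T_F(t)=\lceil t^{1/|F|}\rceil$, and we let $F$ pass also if

$$\min_Fb_e-u>\sigma\qquad\text{and}\qquad\max_FP_e^{|F|}\le\omega^{-1-\delta/2}. \tag{7}$$

Nothing in this rule depends on the loss law.

**Theorem 6.** Under (A4), the conclusions of Theorem 3 remain true with the additional test (7). Suppose also that $2\le\lambda\le r$, that the cut links have a common law, and that $T$ satisfies (3). Then the algorithm recovers within

$$\big\lceil(1+\delta)\,T(\lceil t^{1+\delta}\rceil)\big\rceil.$$

*Proof.* We first bound the false alarms using stationarity. Fix a link and an index $j$, and mark each round in which the link delivers and then loses $s_j$ packets. Given $a\ge1$ and $m\ge0$, call a marked round $k$ *rare* if $(k-a,k]$ contains at most $m$ marks.

Any $a$ consecutive rounds contain at most $m$ rare ones, because the window of their $l$th mark contains at least $l$ marks. By stationarity, a given round is rare with probability at most $m/a$.

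Initial counts only raise the score, and the clock reads at most $(1+o)a$ in round $a$. So the probability that the link delivers in round $a$, and that its score falls to $\theta$ or below in the outage that follows, is at most

$$\sum_{j\ge0}\frac{(1+o)\theta}{(1+j)^2}\le2(1+o)\theta.$$

By (A4), the events that (7) holds for true deliveries, over all onsets, have total probability at most

$$\sum_F\sum_{\sigma\ge0}\sum_{u\ge1}|F|(1+\sigma)^{|F|-1}(2+2o)^{|F|}\big((1+\sigma)^{|F|+1}u\big)^{-1-\delta/2}<\infty.$$

Add these events to $A_u$. They depend on the initial state only through the integer $o$. Test (7) also requires a silence longer than the spread, so the proof of Lemma 4 goes through, and so does that of Theorem 3.

For the faster recovery, let $g$ be the common function $g_e$ on the cut. Replace $T$ by $\min\{T+c,\lceil t^{1/\lambda}\rceil\}$. By (2) and (3), the nonincreasing sequence $g(T(t))^\lambda$ is summable, so it is $O(1/t)$.

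Let $j$ be the first index with $s_j\ge T(\lceil t^{1+\delta}\rceil)$. Then

$$j=O(\log t),\qquad s_j\le(1+\delta)T(\lceil t^{1+\delta}\rceil)+1,\qquad g(s_j)=O\big(t^{-(1+\delta)/\lambda}\big).$$

When the final silence of a cut link reaches $s_j$, its count $N_j$ has expectation at most $t\,g(s_j)+O(1)$. The variables $t-a_e$, and hence the spread, are tight. By Markov's inequality, each score is then, in probability, of order at most

$$(\log t)^2\big(t^{-(1+\delta)/\lambda}+t^{-1}\big)=o\big(t^{-(1+\delta/2)/\lambda}\big).$$

The last step uses $\lambda\ge2$. So for large $h$ and $t$, with probability close to one, any reports written from round $t+h+s_j$ on make $\partial U$ pass (7). They are gathered as in Lemma 4(c), and the proof of Theorem 3 gives the claim. ∎

### C. A single link

After $t$ rounds, a link reveals tail probabilities down to about $1/t$. Two links need only about $t^{-1/2}$ each, but one link needs a summable level. The next theorem shows that no algorithm avoids this obstacle.

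**Theorem 7.** Assume (A4), let $\lambda=1$, and fix the laws of the links outside the cut. Suppose that an algorithm is exact for every renewal law on the cut link. Then, for costs with $x_U\neq x_V$, there is a renewal law with bounded gaps under which $\tau_t(\varepsilon_0)/t$ does not tend to zero in probability.

By Theorem 3, an algorithm designed for that law recovers within a constant profile.

*Proof.* Suppose that $\tau_t(\varepsilon_0)/t\to0$ in probability under every law with bounded gaps. We construct a law under which the algorithm is not exact.

Give weight $1$ to the gap $1$, and set $s_0=0$ and $N_0=1$. At stage $m\ge1$, let $\nu_{m-1}$ be the gap law proportional to the weights assigned so far. Choose an even $N_m\ge2N_{m-1}$ so large that $s_m=\lfloor2^{-m}N_m\rfloor-1$ exceeds $s_{m-1}$ and

$$\mathbb P_{\nu_{m-1}}\big(\tau_t(\varepsilon_0)>s_m\big)\le\tfrac14\qquad\text{for }N_m/2<t\le N_m.$$

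Give weight $1/N_m$ to the gap $s_m+1$. Let $\nu$ be the law proportional to all the weights. At every stage and in the limit, the total weight $Z$ and the weighted sum $M$ of the gaps lie in $[1,2]$.

Fix $m$ and $t\in(N_m/2,N_m]$. Under $\nu_{m-1}$, with probability at least $1/4$, the link delivers in round $t$ and $\tau_t(\varepsilon_0)\le s_m$.

Consider a pattern on rounds $1,\dots,t$ that ends in a delivery and has its first delivery in round $l$. Its probability is the weight of the gaps of length at least $l$, divided by $M$, times one factor $\text{weight}/Z$ for each observed gap. The weight added from stage $m$ on is at most $2/N_m$. So the probability of the pattern under $\nu$ is at least

$$\tfrac12(1+2/N_m)^{-N_m}\ge\tfrac12e^{-2}$$

times its probability under $\nu_{m-1}$.

Let $H_t$ be the event that the pattern through round $t$ is possible under $\nu_{m-1}$ and ends in a delivery, that $\tau_t(\varepsilon_0)\le s_m$, and that the next gap is $s_m+1$. Then

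$$\mathbb P_\nu(H_t)\ge\frac14\cdot\frac{e^{-2}}2\cdot\frac1{2N_m}.$$

These events are disjoint, because the gap $s_m+1$ is impossible under $\nu_{m-1}$. One of them therefore occurs with probability at least $e^{-2}/32$.

On $H_t$, Lemma 2 gives $\|x_i^{t+s_m}-x_V\|\ge\varepsilon_0$ without departures. The bound holds for every $m$, so such errors occur infinitely often with probability at least $e^{-2}/32$. This contradicts exactness under $\nu$. ∎

## VI. Summary and Future Work

We characterized how quickly an exact distributed optimizer can recover from silent departures over independent renewal links, and we gave self-healing algorithms that attain the bound. Under edgewise loss, recovery takes logarithmic time in the age of the system, and linear time if the convergence must be linear in mean square. Over all independent stationary laws, a cut of $\lambda$ links gives order $t^{1/\lambda}$. Two independent links with a common renewal law suffice to learn nearly optimal timeouts, and one link does not.

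The results are sharp only in their dependence on the age. We have not optimized the linear convergence rate, and the constant in (1) may be exponentially large in a power of $n$ when the report lists are short. Algorithm 2 stores $n$ vectors per agent, and Algorithm 3 needs bidirectional links and two vectors per packet. Open problems include sharp bounds in the network size, an exact criterion for a given correlated loss law, and networks in which departures never stop.
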